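\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\osc}{osc}
\newcommand{\sph}{\mathbb{S}^{d-1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\bJ}{\bar{\mathcal{J}}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\proj}{\mathcal{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\tmu}{\tilde{\mu}}
\newcommand{\dif}{\,\mathrm{d}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}[section]

\title{The Embedding Dimension of Robust Extrinsic Least Squares for Spherical Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Extrinsic least squares regression embeds a spherical response in $\R^N$, smooths it linearly and maps each fitted value back to the sphere. With the usual embedding it is fast but not robust under high concentration, and the established remedy is to change the loss. This article determines how far one can go by changing the embedding instead. We consider rotationally symmetric errors on $\sph$, with $d\ge3$ fixed and known angular dispersion $\sigma\to0$. For the mean direction at a given index value, the smallest dimension that keeps the bias of order $\sigma$ at every contamination level below $1/2$ is $(1+o(1))(d-1)\log_2(1/\sigma)$. The lower bound holds for every embedding and every projection rule, and it is attained by the ordinary extrinsic mean of a smooth embedding. If the estimator must be rotation equivariant, the required dimension is of order $\sigma^{-(d-2)}$, which is exponentially larger. For the index of the extrinsic single-index model, under a fourth moment condition and a bounded nondegenerate design, the new embedding gives least squares a bounded standardized influence function at an arbitrarily small loss of efficiency. We also find the exact order of the best standardized sensitivity among equivariant embeddings of each dimension.
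\end{abstract}

\section{Introduction}\label{sec:intro}
Regression with a response on the unit sphere $\sph\subset\R^d$ arises for directional data and, after a square-root transformation, for compositional data. The \emph{extrinsic} approach embeds the response in a Euclidean space, fits a regression there and projects the result (Bhattacharya and Patrangenaru, 2003; Lin et al., 2017). Under the least squares (LS) loss the local fit is a weighted average, which accounts for the speed of the method. However, directional data are often tightly concentrated, so the effect of an outlier should be judged against the dispersion of the clean observations (Ko and Guttorp, 1988; He and Simpson, 1992). On that scale the usual extrinsic mean is not robust.

Hong, Scealy, Wood and Yang (2025) study this conflict in their extrinsic single-index model (ESIM). They formulate the model for a general embedding and then adopt the identity map. Their Theorem 4.3 states that the standardized gross error sensitivity of the LS index estimator diverges with the concentration, whereas that of the exponential squared loss (ESL) remains bounded. The ESL has no closed-form local fit, and it is the slowest method in their timing study. Other robust methods on manifolds also give up the average. Examples are the extrinsic median (Lee, 2021), medians of subsample estimates (Lin et al., 2020) and Huber means (Lee and Jung, 2024).

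There is a second choice to be made, namely the embedding. We keep the LS loss and ask how large the ambient dimension $N$ must be for robustness. The extrinsic literature generally prefers \emph{equivariant} embeddings, which respect rotations (Lin et al., 2017; Lee, 2021), so we also ask what this preference costs.

The closest ideas come from other fields. A majority item among $M$ labels can be recovered from about $\log_2M$ counters, one for each binary digit (Cormode and Muthukrishnan, 2005). For continuous data there need be no majority label, and nearby points must receive similar digits. Circuit codes (Klee, 1967) and robust Gray codes (Lolck and Pagh, 2024; Con et al., 2025) have this property, and our construction uses a code of that kind. Our first lower bound adapts the volume argument of Danzer and Gr\"unbaum (1962). A separation between polynomial moments and general linear measurements appears, for a search problem, in Megow et al.\ (2026). We know of no earlier result on the dimension needed for a robust extrinsic mean, or on the effect of equivariance on that dimension.

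We make three contributions, all for fixed $d\ge3$ and rotationally symmetric errors of known dispersion $\sigma$. First, we show that the smallest dimension for which the mean direction has bias $O(\sigma)$ at every contamination level below $1/q$ is
\[
(1+o(1))\,(d-1)\log_q(1/\sigma),\qquad q=2,3,\dots
\]
For $q=2$, the highest possible level, it is attained by nearest-point projection onto a smoothly embedded sphere. Second, we prove that every rotation equivariant estimator computed from $N$ averages has bias at least of order $\eps N^{-1/(d-2)}$ at contamination level $\eps$. Spherical harmonics attain this order until it reaches $\eps\sigma$. For von Mises--Fisher errors on $\mathbb S^2$ with concentration $\kappa$, the required dimension is thus about $\log_2\kappa$ without equivariance and of order $\sqrt\kappa$ with it. Third, under a moment condition and a design condition, we carry both constructions over to the index. The new embedding gives LS the bounded standardized sensitivity that Hong et al.\ (2025) obtain for the ESL. Their lower bound for LS becomes the case $N=d$ of a bound for all equivariant embeddings, which is sharp in order.

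Section~\ref{sec:model} describes the model and the estimators. Section~\ref{sec:dimension} determines the optimal dimension, Section~\ref{sec:equiv} treats equivariant estimators and Section~\ref{sec:index} treats the index. Section~\ref{sec:conclusion} concludes. The assumptions are collected in the Appendix, and all proofs are in the Supplementary Material that follows it.

\section{Model and Estimation Methods}\label{sec:model}
\subsection{The model}
Let $\rho$ be the geodesic distance on $\sph$ and $\|\cdot\|$ the Euclidean norm. For $\mu\in\sph$, let $P_\mu$ be the law of
\begin{equation}\label{e:model}
Y=\mu\cos\Theta+V\sin\Theta,\qquad \sigma^2:=\E[\Theta^2],
\end{equation}
where $\Theta\in[0,\pi]$ and $V$ is an independent uniform unit vector orthogonal to $\mu$. High concentration means $\sigma\to0$. For the von Mises--Fisher distribution, $\sigma^2\sim(d-1)/\kappa$.

In the single-index model the predictor is $X\in\R^p$, the index is $U=X^T\beta(\theta_0)$ with $\beta(\theta)=(\sqrt{1-\|\theta\|^2},\theta^T)^T$, and the law of $Y$ given $X$ is $P_{\tmu(U)}$ for an unknown mean curve $\tmu$. Given an embedding $\J:\sph\to\R^N$, the LS version of the ESIM minimizes
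\begin{equation}\label{e:LS}
\E\big\|\J(Y)-\E[\J(Y)\mid X^T\beta(\theta)]\big\|^2
\end{equation}
over $\theta$. It recovers $\tmu(u)$ by mapping $\E[\J(Y)\mid U=u]$ back to the sphere. For a function $f$ on the sphere we write $\bar f(\mu)=\int f\dif P_\mu$. Since $\E[\J(Y)\mid X]=\bJ(\tmu(U))$, the true $\theta_0$ minimizes \eqref{e:LS} for every $\J$.

An \emph{LS functional of dimension $N$} is a map on probability measures of the form
\begin{equation}\label{e:T}
T(F)=\proj\Big(\int\J\dif F\Big),
\end{equation}
where $\J:\sph\to\R^N$ is continuous and the \emph{projection rule} $\proj$ assigns a nonempty subset of $\sph$ to each point of $\R^N$. Both may depend on the law of $\Theta$, and no regularity is required of $\proj$. The \emph{extrinsic mean} corresponds to the nearest-point rule
\[
\proj_0(z)=\argmin_{v\in\sph}\|\J(v)-z\|.
\]

We apply $T$ to the conditional law of $Y$ at one value of the true index, and allow a fraction $\eps$ of that law to be arbitrary. The \emph{maximum bias} is
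\[
b(\eps;T)=\sup\big\{\rho(v,\mu):\ v\in T((1-\eps)P_\mu+\eps Q)\big\},
\]
where the supremum is also over $\mu\in\sph$ and probability measures $Q$. For a sequence of models with $\sigma\to0$ and functionals $T_\sigma$, the \emph{standardized breakdown point} is
\[
\eps^*=\sup\big\{\eps:\ \limsup_{\sigma\to0}b(\eps;T_\sigma)/\sigma<\infty\big\},\qquad\sup\emptyset:=0 .
\]
The mixture $(P_\mu+P_{-\mu})/2$ shows that $\eps^*\le1/2$ for any estimator.

\subsection{Implementation}
For every embedding, the local linear LS fit at $u$ has the closed form $\sum_iw_i(u)\J(Y_i)$. The weights sum to one, may be negative, and do not depend on the responses for a given index and bandwidth. Our embedding has three blocks,
\begin{equation}\label{e:J}
\J_\sigma(y)=\big(y,\ A\,\Phi(y),\ G(y)\big),\qquad
\Phi(y)=(\cos\omega y_j,\ \sin\omega y_j)_{j=1}^d,\quad\omega=a/\sigma .
\end{equation}
Here $q\ge2$ is an integer, and $A\ge1$ and $0<a\le1/(20dq)$ are constants. The first block makes $\J_\sigma$ an embedding. The second is nearly linear on the scale of the noise but bounded, as in estimation from the empirical characteristic function (Heathcote, 1977). The third is a smooth code for the position of $y$, whose coordinates lie in $[0,q-1]$ and are nearly all close to integers. It is constructed in Section S2.

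Besides $\proj_0$ we use a rule that selects the direction requiring the least contamination. Let $\K$ be the convex hull of $\J(\sph)$, which is the set of all values of $\int\J\dif Q$. For $z\in\K$, let $t(z)$ be the smallest $t\in[0,1]$ such that $z\in(1-t)\bJ(v)+t\K$ for some $v$. It exists by compactness. Define
\[
\proj_*(z)=\big\{v\in\sph:\ z\in(1-t(z))\bJ(v)+t(z)\K\big\},
\]
and put $\proj_*=\proj_0$ outside $\K$. This rule uses the law of $\Theta$, whereas $\J_\sigma$ and $\proj_0$ use only $\sigma$.

\section{Robustness under High Concentration}\label{sec:dimension}
We begin with a bound that holds at every concentration.

\begin{theorem}\label{t:lower}
Under Assumption (A1), every LS functional of dimension $N$ satisfies
\[
b(\eps;T)\ge\tfrac12\,\eps^{N/(d-1)},\qquad0<\eps<1 .
\]
\end{theorem}

In particular, every sequence of bounded dimension has $\eps^*=0$. The next theorem shows that the logarithmic growth required by Theorem~\ref{t:lower} is enough.

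\begin{theorem}\label{t:upper}
Suppose that Assumption (A1) holds, and fix $q,a,A$ as in \eqref{e:J}. There is a choice of $G$, depending only on $d,q,\sigma$, for which $\J_\sigma$ is a smooth embedding of dimension
\[
N=(d-1)\log_q(1/\sigma)+O\big(\{\log\log(1/\sigma)\}^3\big)
\]
with the following properties for small $\sigma$. Here $C=C(d,q,a,A)$, and $D=D(q,\sigma)\to\infty$ as $\sigma\to0$.
\begin{itemize}
\item[(i)] Let $q=2$ and $\mu\in\sph$. Let $F_0,F_1$ be finite signed measures such that $F_0+F_1$ has total mass one and $|F_1|(\sph)\le\eps<1/2$. Put $\tau=\int\rho(y,\mu)\,|F_0|(\mathrm dy)$. Then every $v\in\proj_0(\int\J_\sigma\dif(F_0+F_1))$ satisfies
\begin{equation}\label{e:weighted}
\min\{\rho(v,\mu),\,D\sigma\}\le\frac{C(\sigma+\tau)}{1-2\eps}.
\end{equation}
Hence, for each fixed $\eps<1/2$ and all sufficiently small $\sigma$, the extrinsic mean has $b(\eps;T)\le2C\sigma/(1-2\eps)$.
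\item[(ii)] Let $q\ge2$ and $\eps_0<1/q$. For all sufficiently small $\sigma$, the functional with rule $\proj_*$ satisfies
\[
b(\eps;T)\le\frac{C\eps\sigma}{1-q\eps},\qquad0\le\eps\le\eps_0 .
\]
In particular it is Fisher consistent: $T(P_\mu)=\{\mu\}$ for every $\mu$.
\end{itemize}
\end{theorem}

Together, the two theorems determine the optimal dimension, including its leading constant.

\begin{corollary}\label{c:dimension}
Let $q\ge2$ be an integer and suppose that Assumption (A1) holds. Every sequence of LS functionals with $\eps^*\ge1/q$ has
\[
\liminf_{\sigma\to0}\frac{N}{(d-1)\log_q(1/\sigma)}\ge1,
\]
and there is such a sequence for which the ratio tends to one. For $q=2$ it can be taken to consist of extrinsic means of smooth embeddings.
\end{corollary}

\begin{remark}
Inequality \eqref{e:weighted} is deterministic and does not use rotational symmetry. It applies to the local linear fit with any set $O$ of outlying observations, on taking $\eps=\sum_{i\in O}|w_i(u)|$ and $\tau=\sum_{i\notin O}|w_i(u)|\,\rho(Y_i,\tmu(u))$. It also shows that the extrinsic mean keeps $\eps^*=1/2$ if the value of $\sigma$ used in \eqref{e:J} is wrong by a bounded factor. Unlike the functional in part (ii), this extrinsic mean need not be exactly Fisher consistent.
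\end{remark}

\section{Optimal Dimension under Equivariance}\label{sec:equiv}
The embedding \eqref{e:J} depends on a coordinate system. Call a functional $T$ \emph{equivariant} if $T(R_\#F)=R\,T(F)$ for all $R\in SO(d)$ and all probability measures $F$, where $R_\#F$ is the image of $F$ under $R$. Call an embedding equivariant if $\J(Ry)=\phi(R)\J(y)$ for an orthogonal representation $\phi$ of $SO(d)$. The extrinsic mean of an equivariant embedding is equivariant. The lower bound below assumes equivariance of $T$ only, so the coordinates of $\J$ may be any continuous functions.

\begin{theorem}\label{t:equiv}
Suppose that Assumption (A1) holds.
\begin{itemize}
\item[(i)] Every equivariant LS functional of dimension $N$ satisfies
\[
b(\eps;T)\ge\frac{\eps}{(d-2)N^{1/(d-2)}},\qquad0<\eps<1/2 .
\]
\item[(ii)] Let $\eps_0<1/2$. There are $C,\sigma_0>0$, depending only on $d$ and $\eps_0$, with the following property. For all $\sigma\le\sigma_0$ and $N\ge d$, some smooth equivariant embedding of dimension at most $N$ has an extrinsic mean with
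\[
b(\eps;T)\le C\eps\max\{\sigma,\ N^{-1/(d-2)}\},\qquad0\le\eps\le\eps_0 .
\]
\end{itemize}
\end{theorem}

Thus, at any fixed level $\eps\in(0,1/2)$, a dimension of order $\sigma^{-(d-2)}$ is necessary and sufficient for an equivariant LS functional to have bias $O(\sigma)$. For von Mises--Fisher errors both terms in part (ii) are necessary.

\begin{corollary}\label{c:vmf}
Let the errors be von Mises--Fisher and fix $\eps_0<1/2$. Uniformly over sufficiently large $\kappa$, $N\ge d$ and $0<\eps\le\eps_0$,
\[
\inf_Tb(\eps;T)\asymp\eps\max\{\kappa^{-1/2},\ N^{-1/(d-2)}\},
\]
where the infimum is over equivariant LS functionals of dimension at most $N$. Moreover, for $\kappa\ge1$ every functional, of the form \eqref{e:T} or not, has $b(\eps;T)\ge\eps\kappa^{-1/2}$.
\end{corollary}

\begin{remark}
The last assertion is the standard two-point bound (see Chen et al., 2018). It shows that the bias in Theorem~\ref{t:upper}(ii) has the optimal order among all estimators. With $q=2$, that order is reached with about $\frac{d-1}2\log_2\kappa$ averages. An equivariant estimator needs a number of order $\kappa^{(d-2)/2}$.
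\end{remark}

\section{Robustness of the Index}\label{sec:index}
For the index we use the criteria of Hong et al.\ (2025). Let $\dot\beta$ be the Jacobian of $\beta(\theta)$ at $\theta_0$. For $u=x^T\beta(\theta_0)$, put
\[
\tilde x=\dot\beta^T(x-\E[X\mid U=u]),\qquad m(u)=\bJ(\tmu(u)),\qquad s(y,u)=\{\J(y)-m(u)\}^Tm'(u),
\]
and define
\[
W=\E\big[\|m'(U)\|^2\tilde X\tilde X^T\big],\qquad M=\E\big[s(Y,U)^2\tilde X\tilde X^T\big].
\]
With $\J(Y)$ in place of $Y$, the influence function in their Theorem 4.1 for the LS loss is $s(y,u)W^{-1}\tilde x$. The associated dispersion matrix, gross error sensitivity and standardized gross error sensitivity are
\begin{equation}\label{e:criteria}
\begin{gathered}
\Sigma(\J)=W^{-1}MW^{-1},\qquad\gamma(\J)=\sup_{x,y}\|s(y,u)W^{-1}\tilde x\|,\\
\gamma^*(\J)=\sup_{x,y}|s(y,u)|\,(\tilde x^TM^{-1}\tilde x)^{1/2}.
\end{gathered}
\end{equation}
We take \eqref{e:criteria} as definitions, with $\gamma^*=\infty$ if $M$ is singular. They are population quantities, and no sample size is involved. Boundedness of $\gamma^*$ as $\sigma\to0$ is called \emph{SB-robustness}. Let $\iota$ denote the identity embedding.

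\begin{theorem}\label{t:index}
Suppose that Assumptions (A1)--(A3) hold.
\begin{itemize}
\item[(i)] For every integer $q\ge2$ and every $\eta>0$, the constants $a,A$ in \eqref{e:J} can be chosen so that, as $\sigma\to0$,
\[
\gamma(\J_\sigma)=O(\sigma),\qquad\gamma^*(\J_\sigma)=O(1),
\]
and $\Sigma(\J_\sigma)\preceq(1+\eta)\Sigma(\iota)$ for all sufficiently small $\sigma$. The same holds if the block $G$ is omitted.
\item[(ii)] Every equivariant embedding of dimension at most $N$ satisfies
\[
\gamma^*(\J)\ge\sqrt{p-1}\,\max\Big\{1,\ \frac1{(d-2)\,\sigma N^{1/(d-2)}}\Big\}.
\]
For all sufficiently small $\sigma$ and all $N\ge d$, some such embedding attains this bound up to a factor independent of $\sigma$ and $N$.
\end{itemize}
\end{theorem}

\begin{remark}
With $q=2$, a single embedding of asymptotically minimal dimension gives an SB-robust index, efficiency at least $1/(1+\eta)$ relative to the usual LS estimator, and standardized breakdown point $1/2$ for the mean direction.
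\end{remark}

\begin{remark}
Omitting $G$ leaves an embedding of dimension $3d$. Its index estimator is SB-robust, yet by Theorem~\ref{t:lower} its mean direction has $\eps^*=0$ under every projection rule. SB-robustness of the index therefore does not certify robustness of the projected mean curve.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
The failure of extrinsic least squares under high concentration can be repaired by changing the embedding. For rotationally symmetric errors of known dispersion, about $(d-1)\log_2(1/\sigma)$ coordinates are necessary and sufficient for standardized breakdown point $1/2$. Rotation equivariance raises the requirement, at any fixed contamination level below $1/2$, to order $\sigma^{-(d-2)}$.

Some questions remain. For a breakdown point strictly between $1/(q+1)$ and $1/q$, our results give the order of the optimal dimension but not its leading constant. The lower-order terms in our construction are large, and we make no claim about its performance at moderate concentration. Finally, the results for the index concern infinitesimal contamination, and we have not studied the estimation of $\sigma$.

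\section*{Appendix}
The dimensions $d\ge3$ and $p\ge2$ are fixed throughout.
\begin{enumerate}[label=(A\arabic*)]
\item The laws $P_\mu$ are given by \eqref{e:model}, where the law of $\Theta$ does not depend on $\mu$, and $\sigma>0$.
\item $\E[\Theta^4]\le K\sigma^4$ for a constant $K$ independent of $\sigma$.
\item The law of $Y$ given $X$ is $P_{\tmu(U)}$. The law of $X$, the parameter $\theta_0$ with $\|\theta_0\|<1$ and the continuously differentiable curve $\tmu$ do not depend on $\sigma$. The predictor lies in a compact set, over which the suprema in \eqref{e:criteria} are taken. The matrix $\mathcal I=\E[\|\tmu'(U)\|^2\tilde X\tilde X^T]$ is positive definite.
\end{enumerate}
Assumption (A1) covers every density proportional to $f(\kappa y^T\mu)$, and hence the high-concentration class of Hong et al.\ (2025). For the von Mises--Fisher distribution, $\Theta$ has density proportional to $e^{\kappa\cos t}\sin^{d-2}t$. By dominated convergence, the moments of $\kappa\Theta^2$ tend to those of $\chi^2_{d-1}$. Thus (A2) holds for large $\kappa$, and $\sigma^2\sim(d-1)/\kappa$.

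\section*{Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

For a unit vector $\xi\perp\mu$, let $\Omega=\xi\mu^T-\mu\xi^T$. This matrix has operator norm one, $\Omega\mu=\xi$, and $e^{t\Omega}$ is the rotation through angle $t$ in the plane of $\mu$ and $\xi$. By (A1),
\[
\bar f(e^{t\Omega}\mu)=\E f(e^{t\Omega}Y),\qquad Y\sim P_\mu .
\]
We write $\partial\bar f$ for the derivative of this expression at $t=0$. Constants $c,C>0$ may change from line to line.

\section{Proof of Theorem~\ref{t:lower}}
Take $t>2b(\eps;T)$ and a maximal set $\mu_1,\dots,\mu_k$ of points at mutual distance at least $t$. The caps of radius $t$ about these points cover the sphere. Let $v_{d-1}$ be the volume of the unit ball of $\R^{d-1}$. Each cap has area at most $v_{d-1}t^{d-1}$, and the sphere has area at least $v_{d-1}$. Hence $k\ge t^{-(d-1)}$.

The sets $\K_i=(1-\eps)\bJ(\mu_i)+\eps\K$ lie in $\K$ by convexity. They are pairwise disjoint. Indeed, a point $z\in\K_i\cap\K_j$ is the mean of $\J$ under an $\eps$-contamination of $P_{\mu_i}$ and under one of $P_{\mu_j}$. Any $v\in\proj(z)$ is then within $b(\eps;T)$ of both $\mu_i$ and $\mu_j$, which forces $i=j$.

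Let $N'\le N$ be the dimension of the affine hull of $\K$. Comparing volumes in that hull, with counting measure if $N'=0$, gives $k\eps^{N'}\le1$. Therefore $t^{d-1}\ge\eps^N$. Letting $t\downarrow2b(\eps;T)$ completes the proof.\qed

\section{Construction and Proof of Theorem~\ref{t:upper}}
\subsection{A code for an interval}
The first lemma gives a code of the circuit type, in the form we need. The device of storing several copies and changing one at a time is also used by Lolck and Pagh (2024).

\begin{lemma}\label{l:path}
For integers $q\ge2$ and $k,D\ge1$, put $r=\lceil(D+2)\log_2(2k+1)\rceil$ and $\Lambda=1+(D+2)r$. There is a map $g:[0,(q^k-1)\Lambda]\to[0,q-1]^{k+3\Lambda}$ such that each $g(t)$ has at most two noninteger coordinates and
\[
\min\{D,|s-t|\}\le\|g(s)-g(t)\|_1\le2|s-t| .
\]
\end{lemma}

\begin{proof}
List the grid $\{0,\dots,q-1\}^k$ as $c_0,\dots,c_{q^k-1}$ with $\|c_{i+1}-c_i\|_1=1$. Such a list is obtained by induction on $k$, traversing successive layers in opposite orders. An $\ell_1$ ball of radius $D+2$ about a grid point contains at most $(2k+1)^{D+2}\le2^r$ grid points. Greedy colouring therefore gives words $\chi_i\in\{0,1\}^r$ such that
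\begin{equation}\label{e:colour}
\chi_i=\chi_j\ \text{ and }\ \|c_i-c_j\|_1\le D+2\quad\Longrightarrow\quad i=j .
\end{equation}

The vector $g(t)$ consists of a main register of length $k$, then $D+2$ colour registers of length $r$, and then a clock of length $2\Lambda+1$. At time $i\Lambda$ the main register holds $c_i$ and every colour register holds $\chi_i$. During the next unit of time the main register moves linearly to $c_{i+1}$. During each of the following $\Lambda-1$ units, one colour coordinate moves linearly to its value in $\chi_{i+1}$, the registers being updated one after another. Meanwhile the clock, which starts at zero, runs as follows: during $[j,j+1]$, its coordinate numbered $j$ modulo $2\Lambda+1$ moves at unit speed from $0$ to $1$ or from $1$ to $0$. At most two coordinates move at any time, each at unit speed, and the others are integers. This proves the upper bound and the assertion about noninteger coordinates.

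Suppose that $\|g(s)-g(t)\|_1<D$, with $s\in[i\Lambda,(i+1)\Lambda]$ and $t\in[j\Lambda,(j+1)\Lambda]$. At each of the two times, at most one colour register is partly updated. At least $D$ colour registers thus hold complete words at both times, and they cannot all differ. So $\chi_{i'}=\chi_{j'}$ for some $i'\in\{i,i+1\}$ and $j'\in\{j,j+1\}$. The main register is within distance one of $c_{i'}$ at time $s$, and within distance one of $c_{j'}$ at time $t$. By \eqref{e:colour}, $i'=j'$, and hence $|s-t|\le2\Lambda$. Each clock coordinate rests for time $2\Lambda$ between moves, so it is monotone between $s$ and $t$. The clock therefore contributes exactly $|s-t|$ to $\|g(s)-g(t)\|_1$.
\end{proof}

\subsection{A code for the sphere}
For small $\sigma$, apply Lemma~\ref{l:path} with $k=\lceil\log_q(1+2/\sigma)\rceil$ and $D=\lceil\log k\rceil$. Then $g$ is defined on $[0,2/\sigma]$, $D\to\infty$ and $\Lambda=O(\log^3k)$.

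\begin{lemma}\label{l:sphere}
There is a smooth map $G:\sph\to[0,q-1]^{N_0}$, with $N_0=(d-1)(k+3\Lambda)+2D$, such that for all $x,y\in\sph$ the difference $\Delta=G(x)-G(y)$ satisfies
\begin{align}
\|\Delta\|_1&\le2d\,\rho(x,y)/\sigma,\label{e:G1}\\
\|\Delta\|_1&\ge\min\{D,\ \rho(x,y)/(2\sigma)\}-2,\label{e:G2}\\
\|\Delta\|^2&\ge\|\Delta\|_1-4d.\label{e:G3}
\end{align}
\end{lemma}

\begin{proof}
Let $\zeta(y)=(y_1,\dots,y_{d-1})/(1+|y_d|)$, and let $\alpha(y)=\arcsin y_d$ be the latitude. On each closed hemisphere, $\zeta$ is a stereographic projection onto the unit ball, in which the spherical length element is $2\|\mathrm d\zeta\|/(1+\|\zeta\|^2)$. Hence $\zeta$ is $1$-Lipschitz for $\rho$, as is $\alpha$. Also $\rho(x,y)\le2\|\zeta(x)-\zeta(y)\|$ when $x$ and $y$ lie in the same hemisphere. When they lie in opposite hemispheres, reflecting the point nearer to the equator gives
\begin{equation}\label{e:opposite}
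\rho(x,y)\le2\|\zeta(x)-\zeta(y)\|+|\alpha(x)|+|\alpha(y)| .
\end{equation}

Let $G_0(y)$ consist of the $d-1$ vectors $g(\{1+\zeta_i(y)\}/\sigma)$, followed by the $2D$ numbers
\[
\min\{1,\max\{0,\ \alpha(y)/\sigma-j\}\},\qquad j=-D,\dots,D-1 .
\]
The $\ell_1$ Lipschitz constant of $G_0$ is at most $(2\sqrt{d-1}+1)/\sigma\le2d/\sigma$, and $G_0(y)$ has at most $2d-1$ noninteger coordinates.

Suppose that $\|G_0(x)-G_0(y)\|_1<D$. By Lemma~\ref{l:path}, the first $d-1$ blocks contribute at least $\|\zeta(x)-\zeta(y)\|/\sigma$ to this distance. If the points lie in opposite hemispheres, the last block contributes $\min\{D,|\alpha(x)|/\sigma\}+\min\{D,|\alpha(y)|/\sigma\}$. This is less than $D$, so it equals $(|\alpha(x)|+|\alpha(y)|)/\sigma$. With \eqref{e:opposite}, we conclude that in every case
\[
\|G_0(x)-G_0(y)\|_1\ge\min\{D,\ \rho(x,y)/(2\sigma)\}.
\]

Now put $G(y)=\int G_0(Ry)\varphi(R)\dif R$, where $\varphi$ is a smooth probability density on $SO(d)$, supported so near the identity that $\sup_y\|G(y)-G_0(y)\|_1\le1$. The map $G$ is smooth, takes values in the same cube and obeys the same Lipschitz bound. This gives \eqref{e:G1} and \eqref{e:G2}. Each $G(y)$ is within $\ell_1$ distance $2d$ of the integer lattice, so $\Delta$ is within $4d$ of it. Summing the elementary inequality $t^2\ge|t|-\operatorname{dist}(t,\mathbb Z)$ over the coordinates of $\Delta$ gives \eqref{e:G3}.
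\end{proof}

With this $G$, the map $\J_\sigma$ is the graph of a smooth function and hence a smooth embedding. Its dimension $3d+N_0$ is as stated in Theorem~\ref{t:upper}. From now on we assume $\sigma\le a$.

\subsection{The trigonometric block}
Regard $\Phi$ as a map on $\R^d$. Its derivative $\Phi'(y)$ is $\omega$ times a linear isometry, and $\|\Phi'(x)-\Phi'(y)\|\le\omega^2\|x-y\|$ in operator norm. Since $\partial\bar\Phi=\E[\Phi'(Y)\Omega Y]$ and $\E\|Y-\mu\|\le\sigma$,
\begin{equation}\label{e:Phi1}
\|\partial\bar\Phi-\Phi'(\mu)\xi\|\le\omega^2\sigma+\omega\sigma\le2a\omega .
\end{equation}
Thus $\bar\Phi-\Phi$ is $2a\omega$-Lipschitz on the sphere. If $\omega\rho(v,\mu)\le1$, two uses of the bound $2\sin(t/2)\ge2t/\pi$ on $[0,\pi]$ give $\|\Phi(v)-\Phi(\mu)\|\ge(4/\pi^2)\,\omega\rho(v,\mu)$. As $a\le1/10$, it follows that
\begin{equation}\label{e:Phi2}
\|\bar\Phi(v)-\bar\Phi(\mu)\|\ge\omega\rho(v,\mu)/5\qquad\text{whenever }\omega\rho(v,\mu)\le1 .
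\end{equation}

\subsection{Proof of Theorem~\ref{t:upper}}
(i) Put $e_j=\int\{\J_\sigma(y)-\J_\sigma(\mu)\}F_j(\mathrm dy)$ for $j=0,1$, so that the point being projected is $\J_\sigma(\mu)+e_0+e_1$. Let $\Gamma=\J_\sigma(v)-\J_\sigma(\mu)$, and let $\Delta=G(v)-G(\mu)$ be its last block. Since $v$ is a nearest point,
\[
\|\Delta\|^2\le\|\Gamma\|^2\le2\Gamma^Te_0+2\Gamma^Te_1 .
\]
By \eqref{e:G1}, $\J_\sigma$ has $\ell_1$ Lipschitz constant at most $C/\sigma$, so $\|e_0\|_1\le C\tau/\sigma$. Also $\|\Gamma\|_\infty\le2A$. In $\Gamma^Te_1$, the first $3d$ coordinates contribute at most a constant. Each remaining coordinate of $e_1$ is at most $\eps$ in absolute value, because $q=2$. Using \eqref{e:G3}, we obtain
\[
\|\Delta\|_1-4d\le C(1+\tau/\sigma)+2\eps\|\Delta\|_1 .
\]
Hence $\|\Delta\|_1+2\le C(1+\tau/\sigma)/(1-2\eps)$, and \eqref{e:G2} gives \eqref{e:weighted}. For the last assertion take $F_0=(1-\eps)P_\mu$ and $F_1=\eps Q$. Then $\tau\le\sigma$, and $D>2C/(1-2\eps)$ for small $\sigma$.

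(ii) Let $z\in(1-\eps)\bJ_\sigma(\mu)+\eps\K$ and $v\in\proj_*(z)$. Then $t(z)\le\eps$. The sets $(1-t)\bJ_\sigma(v)+t\K$ increase with $t$, because $\bJ_\sigma(v)\in\K$. So $z\in(1-\eps)\bJ_\sigma(v)+\eps\K$ as well, and
\begin{equation}\label{e:overlap}
\bJ_\sigma(v)-\bJ_\sigma(\mu)\in\frac{\eps}{1-\eps}(\K-\K).
\end{equation}
In particular $\|\bar G(v)-\bar G(\mu)\|_\infty\le\delta:=\eps(q-1)/(1-\eps)$, where $1-\delta\ge1-q\eps$. By \eqref{e:G1}, $\|\bar G-G\|_1\le2d$ everywhere. Thus $\Delta=G(v)-G(\mu)$ is the sum of a vector with $\ell_1$ norm at most $4d$ and a vector with $\ell_\infty$ norm at most $\delta$. Taking the inner product with $\Delta$ and using \eqref{e:G3} gives
\[
\|\Delta\|_1-4d\le\|\Delta\|^2\le4d(q-1)+\delta\|\Delta\|_1 .
\]
Hence $\|\Delta\|_1+2\le5dq/(1-q\eps)$. Once $D>5dq/(1-q\eps_0)$, inequality \eqref{e:G2} yields
\[
\rho(v,\mu)\le10dq\,\sigma/(1-q\eps).
\]
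This proves the claim for $\eps\ge1/(2q)$. For $\eps<1/(2q)$ it gives $\omega\rho(v,\mu)\le20dqa\le1$. Since $\|\Phi\|=\sqrt d$, \eqref{e:Phi2} and \eqref{e:overlap} then give $\omega\rho(v,\mu)/5\le4\sqrt d\,\eps$. That is, $\rho(v,\mu)\le20\sqrt d\,\eps\sigma/a$.\qed

\subsection{Proof of Corollary~\ref{c:dimension}}
The maximum bias is nondecreasing in $\eps$. If $\eps^*\ge1/q$ and $0<\eps<1/q$, there is therefore a constant $B$ such that $b(\eps;T_\sigma)\le B\sigma$ for small $\sigma$. Theorem~\ref{t:lower} gives
\[
N\ge(d-1)\,\frac{\log\{1/(2B\sigma)\}}{\log(1/\eps)} .
\]
Let $\sigma\to0$ and then $\eps\uparrow1/q$. The existence statements follow from Theorem~\ref{t:upper}.\qed

\section{Proofs for Section~\ref{sec:equiv}}
We use the following standard facts about spherical harmonics (see Atkinson and Han, 2012). The space $\mathcal H_\ell$ of harmonics of degree $\ell\ge1$ has dimension
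\[
h_\ell=\binom{\ell+d-2}{d-2}+\binom{\ell+d-3}{d-2},\qquad\frac{\ell^{d-2}}{(d-2)!}\le h_\ell\le C\ell^{d-2}.
\]
The spaces $\mathcal H_0,\mathcal H_1,\dots$ are irreducible and pairwise inequivalent under $SO(d)$, and they span $L^2(\sph)$. So a finite-dimensional rotation invariant space of continuous functions is a sum of some of them. If it contains the constants and has dimension at most $N+1$, its elements are polynomials of degree at most
\begin{equation}\label{e:L}
L:=(d-2)N^{1/(d-2)} .
\end{equation}
We also use Bernstein's inequality: a trigonometric polynomial $f$ of degree at most $L$ satisfies $\|f'\|_\infty\le L\|f\|_\infty$.

\subsection{Proof of Theorem~\ref{t:equiv}(i)}
Let $\V$ be the span of the constants and the coordinates of $\J$. Put $\V_R=\{f\circ R:f\in\V\}$ and $\V_0=\bigcap_{R\in SO(d)}\V_R$. The space $\V_0$ is rotation invariant, contains the constants and has dimension at most $N+1$, so \eqref{e:L} applies to it. Let $\upsilon$ be the uniform probability measure on the sphere. The next lemma shows that an equivariant functional can use only the averages of functions in $\V_0$.

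\begin{lemma}\label{l:sym}
Let $T$ be an equivariant LS functional. If two probability measures $F,F'$ give the same integral to every function in $\V_0$, and both dominate $\delta\upsilon$ for some $\delta>0$, then $T(F)=T(F')$.
\end{lemma}

\begin{proof}
If two probability measures agree on $\V_R$, their images under $R$ agree on $\V$. These images have the same value of $T$, and by equivariance so do the original measures. It therefore suffices to join $F$ to $F'$ by a finite chain of probability measures in which each step annihilates some $\V_R$.

Since $\V$ is finite-dimensional, $\V_0=\V_{R_1}\cap\dots\cap\V_{R_k}$ for finitely many rotations. Give $\mathcal W=\V_{R_1}+\dots+\V_{R_k}$ the inner product of $L^2(\upsilon)$, and let $f\in\mathcal W$ represent integration against $F'-F$ on $\mathcal W$. Then $f\perp\V_0$. Within $\mathcal W$, the orthogonal complement of an intersection is the sum of the complements. Hence $f=f_1+\dots+f_k$ with $f_i\in\mathcal W$ and $f_i\perp\V_{R_i}$. Put
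\[
\nu_i=f_i\,\upsilon\quad(i<k),\qquad\nu_k=F'-F-\sum_{i<k}\nu_i .
\]
On $\mathcal W$ the measure $\nu_k$ acts as $f_k\upsilon$. So each $\nu_i$ annihilates $\V_{R_i}$, and in particular has total mass zero.

Choose a positive integer $n\ge\sum_{i<k}\|f_i\|_\infty/\delta$. Starting at $F$, add $\nu_1/n,\dots,\nu_k/n$ in turn, and carry out this cycle $n$ times. The chain ends at $F'$. Each of its members has the form
\[
\Big(1-\frac jn\Big)F+\frac jnF'+\frac1n\sum_{i\le l}\nu_i,\qquad0\le j\le n,\quad0\le l<k,
\]
and is a probability measure by the choice of $n$.
\end{proof}

Fix $\mu$ and $\xi$, and put $t=2\eps/L<1$ and $\mu'=e^{t\Omega}\mu$, so that $\rho(\mu,\mu')=t$. For $f\in\V_0$, the function $s\mapsto\E f(e^{s\Omega}Y)$ is a trigonometric polynomial of degree at most $L$. Its values lie in an interval of length $\osc f=\max f-\min f$. Bernstein's inequality, applied after subtracting the midpoint of that interval, gives
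\[
|\bar f(\mu)-\bar f(\mu')|\le\tfrac12tL\osc f=\eps\osc f .
\]
Now $\osc$ is the support function of the compact convex set of linear functionals on $\V_0$ induced by differences $Q'-Q$ of probability measures. By the separation theorem there are $Q,Q'$ such that $P_\mu+\eps Q$ and $P_{\mu'}+\eps Q'$ agree on $\V_0$. The probability measures
\[
F=(1-\eps)(P_\mu+\eps Q)+\eps^2\upsilon,\qquad F'=(1-\eps)(P_{\mu'}+\eps Q')+\eps^2\upsilon
\]
are $\eps$-contaminations of $P_\mu$ and $P_{\mu'}$. Lemma~\ref{l:sym} gives $T(F)=T(F')$. Any point of this set is at distance at least $t/2$ from $\mu$ or from $\mu'$. Hence $b(\eps;T)\ge\eps/L$.\qed

\subsection{Proof of Theorem~\ref{t:equiv}(ii)}
Let $Z_\ell(t)$ be the zonal harmonic of degree $\ell$ as a function of the angle $t$, normalized by $Z_\ell(0)=1$. Laplace's integral representation is
\begin{equation}\label{e:Laplace}
Z_\ell(t)=\E(\cos t+\mathrm iV_1\sin t)^\ell,
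\end{equation}
where $V_1$ is one coordinate of a uniform point on $\mathbb S^{d-2}$. Thus $Z_\ell$ is an even trigonometric polynomial of degree $\ell$ with $|Z_\ell|\le1$ and $Z_\ell(\pi-t)=(-1)^\ell Z_\ell(t)$. It also gives $|Z_\ell(t)-Z_{\ell+1}(t)|\le|t|$. By Szeg\H o (1975, Theorem 7.32.2),
\[
|Z_\ell(t)|\le C(\ell t)^{-(d-2)/2},\qquad0<t\le\pi/2 .
\]

Put $\Psi=(Z_\ell+Z_{\ell+1})/2$. By the addition theorem, suitably scaled orthonormal bases of $\mathcal H_\ell$ and $\mathcal H_{\ell+1}$ form a smooth equivariant map $\J^{(\ell)}$ of dimension $h_\ell+h_{\ell+1}$ with
\[
\J^{(\ell)}(x)^T\J^{(\ell)}(y)=\Psi(\rho(x,y)).
\]
We claim that there is $\ell_0=\ell_0(d)$ such that, for $\ell\ge\ell_0$ and $0<t\le\pi$,
\begin{equation}\label{e:kernel}
|\Psi(t)|\le C(\ell t)^{-1/3},\qquad1-\Psi(t)\ge c\min\{\ell t,1\}^2 .
\end{equation}
For $t\le\pi/2$, the first bound follows from Szeg\H o's estimate and $|\Psi|\le1$. For $t=\pi-s$ with $0\le s\le\pi/2$,
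\[
2|\Psi(t)|=|Z_\ell(s)-Z_{\ell+1}(s)|\le\min\{s,\ C(\ell s)^{-1/2}\}\le C\ell^{-1/3},
\]
which completes its proof. The first bound implies the second when $\ell t$ exceeds a constant. For bounded $\ell t$, note from \eqref{e:Laplace} that $\Psi(z/\ell)\to\E\cos(zV_1)$ locally uniformly in $z\in\mathbb C$. By the maximum principle, the entire functions $\{1-\Psi(z/\ell)\}/z^2$ also converge locally uniformly. Their limit $\E[1-\cos(zV_1)]/z^2$ is positive on the whole real line. This proves \eqref{e:kernel}. Its second bound shows that $\J^{(\ell)}$ is an injective immersion, and hence an embedding.

Choose $\eta\in(0,1/2)$ with $(1-\eps_0)(1-\eta)^2>\eps_0(1+\eta)$, and choose $t_0\ge1$ such that $|\Psi(t)|\le\eta$ whenever $\ell t\ge t_0$. Let
\begin{equation}\label{e:ell}
\ell=\big\lfloor c_1\min\{\sigma^{-1},N^{1/(d-2)}\}\big\rfloor,
\end{equation}
with $c_1$ so small that $2\ell^2\sigma^2\le\eta$ and, if $\ell\ge1$, $h_\ell+h_{\ell+1}\le N$.

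Suppose first that $\ell\ge\ell_0$. The Funk--Hecke formula gives
\begin{equation}\label{e:FH}
\int\Psi(\rho(v,y))P_\mu(\mathrm dy)=\Psi_\sigma(\rho(v,\mu)),\qquad\Psi_\sigma:=\tfrac12(\lambda_\ell Z_\ell+\lambda_{\ell+1}Z_{\ell+1}),
\end{equation}
where $\lambda_j=\E Z_j(\Theta)$. By Bernstein's inequality, $1-Z_j(t)\le j^2t^2/2$. So both coefficients lie in $[1-\eta,1]$, and $\Psi_\sigma(0)-\Psi_\sigma(t)\ge(1-\eta)\{1-\Psi(t)\}$.

Since $\|\J^{(\ell)}\|=1$, an extrinsic mean $v$ of $F=(1-\eps)P_\mu+\eps Q$ maximizes $\int\Psi(\rho(v,y))F(\mathrm dy)$. Comparing $v$ with $\mu$ and writing $t=\rho(v,\mu)$, we get
\begin{equation}\label{e:basic}
(1-\eps)(1-\eta)\{1-\Psi(t)\}\le\eps\sup_y\{\Psi(\rho(v,y))-\Psi(\rho(\mu,y))\}.
\end{equation}
If $\ell t\ge2t_0$, every $y$ is at distance at least $t_0/\ell$ from $v$ or from $\mu$. The right side of \eqref{e:basic} is then at most $\eps(1+\eta)$ and the left side is at least $(1-\eps)(1-\eta)^2$, contrary to the choice of $\eta$. Hence $\ell t<2t_0$. Now the left side is at least $c(\ell t)^2$ by \eqref{e:kernel}, and the right side is at most $2\eps\ell t$ by Bernstein's inequality. Thus $t\le C\eps/\ell$, as required.

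If $\ell<\ell_0$, then $\max\{\sigma,N^{-1/(d-2)}\}\ge c_1/\ell_0$, and we use the identity embedding. The contaminated mean is $(1-\eps)\E[\cos\Theta]\mu+\eps z$ with $\|z\|\le1$. For $\sigma^2\le\eta$ we have $\E\cos\Theta\ge1-\eta$, so its angle with $\mu$ is at most $\arcsin[\eps/\{(1-\eps)(1-\eta)\}]\le C\eps$.\qed

\subsection{Proof of Corollary~\ref{c:vmf}}
Let $\rho(\mu,\mu')=t=2\eps\kappa^{-1/2}$. The Kullback--Leibler divergence between $P_\mu$ and $P_{\mu'}$ is $\kappa\,\E[\cos\Theta](1-\cos t)\le2\eps^2$. By Pinsker's inequality their total variation distance is at most $\eps$. The measure $(1-\eps)\max(P_\mu,P_{\mu'})$ thus has mass at most one, and any probability measure dominating it is an $\eps$-contamination of both laws. Hence $b(\eps;T)\ge t/2$ for every $T$. The rest follows from Theorem~\ref{t:equiv} and $\sigma^2\sim(d-1)/\kappa$.\qed

\section{Proof of Theorem~\ref{t:index}}
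For a unit vector $\xi\perp\mu$, put $s_\xi(y)=\{\J(y)-\bJ(\mu)\}^T\partial\bJ$. If $\mu=\tmu(u)$ and $\tmu'(u)=\|\tmu'(u)\|\xi$, then
\[
s(y,u)=\|\tmu'(u)\|\,s_\xi(y),\qquad\|m'(u)\|=\|\tmu'(u)\|\,\|\partial\bJ\| .
\]
Bounds on $\|\partial\bJ\|^2$ and $\E s_\xi(Y)^2$ that are uniform in $(\mu,\xi)$ therefore give the same bounds on $W$ and $M$, as multiples of $\mathcal I$. Write $\|\cdot\|_{L^2}$ for the norm under $P_\mu$. By (A3), $\tilde x$ and $\tmu'(u)$ are bounded, so
\begin{equation}\label{e:ratio}
\gamma^*(\J)\le C\,\frac{\sup_{\mu,\xi}\|s_\xi\|_\infty}{\inf_{\mu,\xi}\|s_\xi\|_{L^2}} .
\end{equation}
By (A2),
\[
\sigma_1^2:=\E(\xi^TY)^2=\frac{\E\sin^2\Theta}{d-1}\sim\frac{\sigma^2}{d-1}.
\]
For the identity embedding, $\partial\bar\iota=\E[\cos\Theta]\,\xi$ and $s_\xi(y)=\E[\cos\Theta]\,\xi^Ty$. Hence, for small $\sigma$,
\begin{equation}\label{e:identity}
\Sigma(\iota)=\frac{\sigma_1^2}{(\E\cos\Theta)^2}\,\mathcal I^{-1}\succeq\sigma_1^2\,\mathcal I^{-1},\qquad\gamma^*(\iota)\le C/\sigma .
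\end{equation}

\subsection{Proof of part (i)}
We have $\|\Phi(Y)-\Phi(\mu)\|\le\omega\Theta$ and, by Taylor's formula,
\[
\|\Phi(Y)-\Phi(\mu)-\Phi'(\mu)(Y-\mu)\|\le\omega^2\Theta^2/2 .
\]
Together with \eqref{e:Phi1} and $\xi^T\mu=0$, these bounds give
\[
\big|\{\Phi(Y)-\Phi(\mu)\}^T\partial\bar\Phi-\omega^2\xi^TY\big|\le2a\omega^2\Theta+\omega^3\Theta^2/2 .
\]
By (A2), the right side has $L^2$ norm at most $(2+\sqrt K/2)\,a\omega^2\sigma$. Centring does not increase the $L^2$ norm and $\E\xi^TY=0$, so the same $L^2$ bound holds with $\bar\Phi(\mu)$ in place of $\Phi(\mu)$.

Let $H=(\iota,G)$ denote the other two blocks. Then $\|H(y)-\bar H(\mu)\|_\infty\le q$, and $\|\partial\bar H\|_1\le\sqrt d+2d/\sigma$ by \eqref{e:G1}. These blocks contribute at most $3dq/\sigma$ to $|s_\xi|$. Writing $B=(A\omega)^2=(Aa)^2/\sigma^2$, we obtain
\begin{equation}\label{e:score}
\|s_\xi/B-\xi^TY\|_{L^2}\le\Big\{(2+\sqrt K/2)\,a+\frac{3dq}{(Aa)^2}\Big\}\sigma .
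\end{equation}
By \eqref{e:Phi1} and $\|\Phi\|=\sqrt d$, we also have
\begin{equation}\label{e:bounds}
\|\partial\bJ_\sigma\|^2\ge(1-2a)^2B,\qquad\|s_\xi\|_\infty\le4\sqrt d\,A^2\omega+3dq/\sigma\le CB\sigma,
\end{equation}
where $C$ depends on $d,q,a,A$ only.

Given $\delta\in(0,1/2)$, choose $a$ small and then $A$ large. By \eqref{e:score} and \eqref{e:bounds}, for all small $\sigma$,
\[
W\succeq(1-\delta)B\,\mathcal I,\qquad(1-\delta)B^2\sigma_1^2\,\mathcal I\preceq M\preceq(1+\delta)B^2\sigma_1^2\,\mathcal I .
\]
With the bound on $\|s_\xi\|_\infty$, this gives $\gamma(\J_\sigma)=O(\sigma)$ and $\gamma^*(\J_\sigma)=O(1)$. Moreover $M\preceq\frac{1+\delta}{1-\delta}B\sigma_1^2\,W$, so by \eqref{e:identity},
\[
\Sigma(\J_\sigma)\preceq\frac{1+\delta}{1-\delta}B\sigma_1^2\,W^{-1}\preceq\frac{1+\delta}{(1-\delta)^2}\,\sigma_1^2\,\mathcal I^{-1}\preceq\frac{1+\delta}{(1-\delta)^2}\,\Sigma(\iota).
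\]
Take $\delta$ so small that the last factor is at most $1+\eta$. All the bounds remain valid with $H=\iota$.\qed

\subsection{Proof of part (ii)}
Let $\J$ be equivariant, and assume that $M$ is invertible, since otherwise $\gamma^*=\infty$. The trace identity
\begin{equation}\label{e:trace}
p-1=\E\big[s(Y,U)^2\,\tilde X^TM^{-1}\tilde X\big]
\end{equation}
shows that $\gamma^*(\J)^2\ge p-1$. The span of the constants and the coordinates of $\J$ is rotation invariant. By \eqref{e:L}, $s(\cdot,u)$ is a polynomial of degree at most $L$. Let $S(u)=\sup_y|s(y,u)|$. Bernstein's inequality on great circles shows that $s(\cdot,u)$ has Lipschitz constant at most $LS(u)$. It has mean zero under $P_{\tmu(u)}$, so
\[
\E[s(Y,U)^2\mid X]\le\E\big[\{s(Y,U)-s(\tmu(U),U)\}^2\mid X\big]\le L^2\sigma^2S(U)^2 .
\]
Substitution in \eqref{e:trace} gives $p-1\le L^2\sigma^2\gamma^*(\J)^2$. This proves the lower bound.

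For the upper bound, take $\ell$ as in \eqref{e:ell}, with $c_1$ small enough in terms of $d$ and $K$. If $\ell<\ell_0$, then $\max\{\sigma,N^{-1/(d-2)}\}\ge c_1/\ell_0$, and the identity embedding suffices by \eqref{e:identity}. Otherwise use $\J^{(\ell)}$. By \eqref{e:FH}, $\J^{(\ell)}(y)^T\bJ^{(\ell)}(\mu)=\Psi_\sigma(\rho(y,\mu))$. Differentiating in $\mu$ along $\xi$ gives, in the notation of \eqref{e:model},
\[
\J^{(\ell)}(Y)^T\partial\bJ^{(\ell)}=-\Psi_\sigma'(\Theta)\,\xi^TV .
\]
This has mean zero, so it equals $s_\xi(Y)$. Bernstein's inequality gives $\|s_\xi\|_\infty\le2\ell$ and $|\Psi_\sigma'(t)-\Psi_\sigma''(0)t|\le4\ell^3t^2$. By \eqref{e:Laplace}, $-Z_j''(0)=j(j+d-2)/(d-1)$. Since $\lambda_\ell,\lambda_{\ell+1}\ge1/2$, it follows that $-\Psi_\sigma''(0)\ge\ell^2/\{2(d-1)\}$. Using (A2) and $\ell\sigma\le c_1$, we obtain
\[
\sqrt{d-1}\,\|s_\xi\|_{L^2}\ge\frac{\ell^2\sigma}{2(d-1)}-4\sqrt K\,\ell^3\sigma^2\ge\frac{\ell^2\sigma}{4(d-1)} .
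\]
Finally, \eqref{e:ratio} gives $\gamma^*(\J^{(\ell)})\le C/(\ell\sigma)\le C\max\{1,\ \sigma^{-1}N^{-1/(d-2)}\}$.\qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\small
\item Atkinson, K. and Han, W. (2012). \emph{Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}. Springer.
\item Bhattacharya, R. and Patrangenaru, V. (2003). Large sample theory of intrinsic and extrinsic sample means on manifolds. I. \emph{Ann. Statist.} \textbf{31}, 1--29.
\item Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Ann. Statist.} \textbf{46}, 1932--1960.
\item Con, R., Fathollahi, D., Gabrys, R., Wootters, M. and Yaakobi, E. (2025). Robust Gray codes approaching the optimal rate. \emph{IEEE Trans. Inform. Theory} \textbf{71}, 1647--1665.
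\item Cormode, G. and Muthukrishnan, S. (2005). What's hot and what's not: tracking most frequent items dynamically. \emph{ACM Trans. Database Syst.} \textbf{30}, 249--278.
\item Danzer, L. and Gr\"unbaum, B. (1962). \"Uber zwei Probleme bez\"uglich konvexer K\"orper von P. Erd\H os und von V. L. Klee. \emph{Math. Z.} \textbf{79}, 95--99.
\item He, X. and Simpson, D. G. (1992). Robust direction estimation. \emph{Ann. Statist.} \textbf{20}, 351--369.
\item Heathcote, C. R. (1977). The integrated squared error estimation of parameters. \emph{Biometrika} \textbf{64}, 255--264.
\item Hong, H., Scealy, J. L., Wood, A. T. A. and Yang, Y. (2025). A robust extrinsic single-index model for spherical data. arXiv:2503.24003.
\item Klee, V. (1967). A method for constructing circuit codes. \emph{J. ACM} \textbf{14}, 520--528.
\item Ko, D. and Guttorp, P. (1988). Robustness of estimators for directional data. \emph{Ann. Statist.} \textbf{16}, 609--618.
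\item Lee, H. (2021). Robust extrinsic regression analysis for manifold valued data. arXiv:2101.11872.
\item Lee, J. and Jung, S. (2024). Huber means on Riemannian manifolds. arXiv:2407.15764.
\item Lin, L., Lazar, D., Sarpabayeva, B. and Dunson, D. B. (2020). Robust optimization and inference on manifolds. arXiv:2006.06843.
\item Lin, L., St.\ Thomas, B., Zhu, H. and Dunson, D. B. (2017). Extrinsic local regression on manifold-valued data. \emph{J. Amer. Statist. Assoc.} \textbf{112}, 1261--1273.
\item Lolck, D. R. and Pagh, R. (2024). Shannon meets Gray: noise-robust, low-sensitivity codes with applications in differential privacy. \emph{Proc. ACM--SIAM Symposium on Discrete Algorithms}. arXiv:2305.02816.
\item Megow, N., Stein, C. and Verschae, J. (2026). Distributionally robust search: the power of information and the limits of moments. arXiv:2611.04559.
\item Szeg\H o, G. (1975). \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society.
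\end{list}

\end{document}
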